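# Scheduling Signals for Which the LPV-MAX Prediction Error Loss Has a Unique Stationary Point

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we study open-loop prediction error identification of linear parameter-varying (LPV) moving average models with exogenous inputs (MAX). Cox and Tóth stated that the asymptotic $\ell_2$ loss has one stationary point when the scheduling signal is white. We replace whiteness by a condition on moments of degree at most four in each scheduling sample. For stationary signals and sufficient model orders, this condition makes every stationary point with a stable predictor a global minimum. With persistent excitation and a stably invertible system, the point is unique and gradient descent converges to it linearly. For mixing scheduling signals with controlled moment growth, the condition is also necessary for excluding false stationary points in all systems. For switching signals it is the Markov property of order two, and for signals with joint densities it is factorization of the moments concerned. A scalar example shows that uncorrelated samples are not enough. Finally, we give a modified criterion that eventually has exactly one stationary point, which is consistent, for every bounded and sufficiently exciting scheduling sequence. This requires the noise filter to be stably invertible under a chosen i.i.d. reference scheduling.

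## I. Introduction

Many LPV identification schemes start from a state-space model in innovation form,

$$qx=\mathsf A(p)x+\mathsf B(p)u+\mathsf K(p)e,\qquad y=\mathsf C(p)x+\mathsf D(p)u+e. \tag{1}$$

Here $q$ is the forward shift, $u$ is the input, $y$ is the output, $e$ is the noise, and the matrices are affine in the scheduling signal $p$. Cox and Tóth [1] proposed to estimate the truncated impulse response of (1), which is an LPV-MAX model, by prediction error minimization. Their main result [1, Thm. 5] states that the asymptotic loss has a single stationary point. It assumes persistent excitation and a scheduling signal whose components are mutually independent, zero-mean and white, with finite moments up to an order that grows with the model order. This uniqueness also supports the open-loop subspace methods of [2]. The proof of the key step [1, Lem. 4] is only outlined, and [1] suggests that the scheduling assumption can be relaxed.

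Related results fall into two groups.

1. For time-invariant models, uniqueness is known for scalar ARMA models [3], multivariable moving averages [4], and estimation of a Kalman gain [5].
2. In linear quadratic control, gradient dominance of the cost [6] extends to i.i.d. multiplicative noise [7] and to Markov jumps [8].

Through the realization in Section II, the i.i.d. and first-order Markov cases of our sufficiency theorem are close to duals of [7], [8]. These works do not determine which scheduling signals give uniqueness.

In this paper, we answer that question. Section III gives a sufficient condition (Theorem 4). It also gives the main result: for mixing signals with controlled moment growth, the condition is necessary, even though the true system is in the model set (Theorem 5). Section IV restores uniqueness for bounded, sufficiently exciting scheduling sequences by changing the criterion (Theorem 8). Section V shows that [1, Thm. 5] fails if "white" means uncorrelated, as it does in [9]. Conclusions are drawn in Section VI.

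## II. Impulse Response Representation

As in [1], the data-generating system is

$$y=\mathcal Bu+\mathcal Ce,\qquad \mathcal B=\sum_{k=0}^{n_b}\mathcal B_k(t)q^{-k},\qquad \mathcal C=I+\sum_{k=1}^{n_c}\mathcal C_k(t)q^{-k}. \tag{2}$$

Each coefficient of lag $k$ is *multi-affine*, that is, affine in each of $p(t),\dots,p(t-k)\in\mathbb R^{n_p}$. Filters are formal series in $q^{-1}$, with product $(XY)_k(t)=\sum_iX_i(t)Y_{k-i}(t-i)$. Put $\psi(t)=[1\ \ p^\top(t)]^\top$. A *gain* is a matrix $L(t)$ that is multi-affine in $p(t),p(t-1)$.

**Lemma 1 (Observer form).** Fix an order $\hat n_c\ge1$. There are a constant matrix $H$ and a strictly block triangular matrix $A(t)$, affine in $p(t)$, with the following properties. With the finite filter $W=(I-Aq^{-1})^{-1}$, the map $L\mapsto D_L=HWLq^{-1}$ takes gains onto the strictly causal multi-affine $n_y\times n_y$ filters of order $\hat n_c$. If $\Gamma=(I+D_K)^{-1}$ and $F=A-KH$, then

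$$(I-Fq^{-1})^{-1}=W-WKq^{-1}\Gamma HW,\qquad \Gamma D_L=H(I-Fq^{-1})^{-1}Lq^{-1}. \tag{3}$$

*Proof.* Use state blocks of sizes $(1+n_p)^jn_y$ for $0\le j<\hat n_c$. Let $H$ select block $0$, and let $A(t)$ map block $j+1$ to block $j$ by $\psi^\top(t)\otimes I$. The lag-$k$ coefficient of $D_L$ is block $k-1$ of $L(t-k+1)$, contracted with $\psi(t-k+2),\dots,\psi(t)$. This is a general multi-affine matrix. The first identity in (3) is the matrix inversion lemma. Multiplying it by $H$ and using $I-D_K\Gamma=\Gamma$ gives the second. ∎

## III. Identification of a MAX Model

### A. Problem setting

The model is $y=\hat{\mathcal B}u+\hat{\mathcal C}\varepsilon$, of the form (2), with orders $\hat n_b\ge n_b$ and $\hat n_c\ge n_c$. All its polynomial coefficients are free and form the vector $\theta$. The true value is $\theta_0$, and $\Gamma=\hat{\mathcal C}^{-1}$. We write $|\cdot|$ for the Frobenius norm and $\|\cdot\|$ for the corresponding $L^2$ norm. Throughout this section we assume:

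**A1** The process $(p,u,e)$ is strictly stationary, and $\mathbb E\prod_{t=1}^k|\psi(t)|^4<\infty$ for all $k$. Conditionally on the trajectory of $p$, the noise has zero mean and constant covariance $\Sigma\succ0$, and it is uncorrelated in time and with $u$. Also, $\mathbb E(|u(t)|^2\mid p)$ is bounded.

Let $\mathcal P_t^d$ be the polynomials of degree at most $d$ in $p(t)$, regarded as random variables. A product of spaces means the span of the products of their elements. Put

$$\mathcal N_t=\mathcal P_t^1\mathcal P_{t-1}^1,\qquad \mathcal N_{i:j}=\mathcal N_i\cdots\mathcal N_j,$$

where an empty product is $\mathbb R$. Let $\mathfrak A$ be the filters $X$ such that $X_k(t)$ has entries in $\mathcal N_{t-k+1:t}$ and $\|X\|_{\mathfrak A}=\sum_k\|X_k\|<\infty$. We also use $\langle X,Y\rangle=\sum_k\mathbb E\operatorname{Tr}X_k^\top Y_k$ and its norm $\|X\|$.

The models with a stable predictor form the set $\Theta=\{\theta:\Gamma\in\mathfrak A\}$. The loss is

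$$V(\theta)=\mathbb E|\varepsilon(t)|^2,\qquad \varepsilon=\Gamma(\mathcal B-\hat{\mathcal B})u+\Gamma\mathcal Ce.$$

For ergodic data, it is the limit of the mean squared prediction error. Stationary points are always taken in the interior of $\Theta$.

### B. Global minima

As in [1, Thm. 2], A1 gives $V=V_1+V_2$, where

$$V_1=\|\Gamma(\mathcal B-\hat{\mathcal B})u\|^2,\qquad V_2=\|\Gamma\mathcal C\Sigma^{1/2}\|^2=\operatorname{Tr}\Sigma+\|\Gamma(\mathcal C-\hat{\mathcal C})\Sigma^{1/2}\|^2. \tag{4}$$

Thus $\theta_0$ attains the minimum $\operatorname{Tr}\Sigma$. A stationary point with a larger loss is called *false*.

### C. Stationary point

Let $\Pi h\in\mathcal N_1$ be the projection defined by $\mathbb E[n\,\Pi h]=\mathbb E[nh]$ for all $n\in\mathcal N_1$. Define the past and future spaces

$$\mathcal H^-=\bigcup_k\mathcal N_1\mathcal N_{-k:0}^2=\mathcal P_1^1\mathcal P_0^3\mathcal P_{-1}^4\mathcal P_{-2}^4\cdots,\qquad 
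\mathcal H^+=\bigcup_k\mathcal N_1\mathcal N_{2:k}^2=\mathcal P_0^1\mathcal P_1^3\mathcal P_2^4\mathcal P_3^4\cdots.$$

We use the following assumptions.

**A2** $\mathbb E[fh]=\mathbb E[\Pi f\,\Pi h]$ for all $f\in\mathcal H^+$ and $h\in\mathcal H^-$.

**A3** The vectors $\psi(t)\otimes\cdots\otimes\psi(t-\hat n_c)$ and $\varphi(t)=\big(\psi(t)\otimes\cdots\otimes\psi(t-i)\otimes u(t-i)\big)_{i=0}^{\hat n_b}$ have nonsingular second moment matrices.

In the language of [10], A2 says that $\mathcal N_1$ is a splitting subspace for $\mathcal H^-$ and $\mathcal H^+$. Lemma 6 makes it concrete. Assumption A3 is persistency of excitation.

**Lemma 2.** Under A2, there is $\kappa\ge1$ such that $\|fg\|\le\kappa\|f\|\|g\|$ for all $k$, $f\in\mathcal N_{2:k}$ and $g\in\mathcal N_{-k:1}$. Consequently, for filters with coefficients as in the definition of $\mathfrak A$,

$$\|XY\|_{\mathfrak A}\le\kappa\|X\|_{\mathfrak A}\|Y\|_{\mathfrak A},\qquad \|XY\|\le\kappa\|X\|\|Y\|_{\mathfrak A}. \tag{5}$$

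*Proof.* Let $T$ and $\hat T$ be the compressions of multiplication by $f^2$ to $\mathcal N_1$ and to $\mathcal N_{-k:1}$. Both are symmetric. For $n,n'\in\mathcal N_1$ and $a,a'\in\mathcal N_{-k:0}$, A2 gives

$$\mathbb E[f^2n\cdot n'aa']=\mathbb E[(Tn)\,n'aa'].$$

Hence $\hat T(na)=(Tn)a$. The characteristic polynomial of $T$ therefore annihilates $\hat T$, so every eigenvalue of $\hat T$ is one of $T$. This gives

$$\|fg\|\le\|g\|\max\{\|fn\|:n\in\mathcal N_1,\ \|n\|=1\}.$$

Assumption A2 is invariant under time reversal. The reversed inequality, shifted by one step, gives $\|fn\|\le\|f\|\max\|n'n\|$ over unit $n'\in\mathcal N_2$. Take $\kappa=\max\|n'n\|$ over unit $n$ and $n'$. The bound extends to matrices by the Cauchy–Schwarz inequality, and (5) follows from Young's convolution inequality. ∎

The next lemma identifies a descent direction. It adapts the direction used in [5, Thm. 2], which is dual to the policy improvement direction in [6].

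**Lemma 3.** Let A2 hold, $\Gamma\in\mathfrak A$ and $G=\Gamma\mathcal C$. There is a gain $R$ such that, for every strictly causal $X\in\mathfrak A$,

$$\langle G\Sigma^{1/2},XG\Sigma^{1/2}\rangle=\langle\Gamma D_R,X\rangle. \tag{6}$$

*Proof.* Write $\hat{\mathcal C}=I+D_K$ and $\mathcal C-\hat{\mathcal C}=D_\Delta$. By (3) and (5), $G=I+HZ$ with $Z=(I-Fq^{-1})^{-1}\Delta q^{-1}\in\mathfrak A$. Put $z=Ze$ and $\varepsilon=Ge$, so that

$$z(t)=F(t)z(t-1)+\Delta(t)e(t-1),\qquad \varepsilon(t)=e(t)+Hz(t).$$

For $k\ge1$ this gives

$$\mathbb E[\varepsilon(k)\varepsilon^\top(0)\mid p]=HF(k)\cdots F(2)\tilde R,\qquad \tilde R=\sum_{j\ge0}Z_{j+1}(1)\Sigma G_j^\top(0).$$

Hence the left side of (6) equals

$$\sum_{k\ge1}\mathbb E\operatorname{Tr}\big[X_k^\top(k)HF(k)\cdots F(2)\tilde R\big]. \tag{7}$$

Each term of $\tilde R$ has entries in $\mathcal H^-$, and the factor before $\tilde R$ has entries in $\mathcal H^+$. After multiplication by any fixed element of $\mathcal H^+$, the series for $\tilde R$ converges in $L^1$. Indeed, that element is a finite sum of products $ff'$ with $f\in\mathcal N_{2:k}$ and $f'\in\mathcal N_{1:k}$, and $\sum_j\|fZ_{j+1}(1)\|\|f'G_j(0)\|<\infty$ by Lemma 2.

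By A2, we may therefore replace $\tilde R$ in (7) by the gain $R(1)=\Pi\tilde R$. By (3), $HF(k)\cdots F(2)R(1)$ is the lag-$k$ coefficient of $\Gamma D_R$ at time $k$. ∎

**Theorem 4 (Sufficiency).** Let A1 and A2 hold.

(a) The set $\Theta$ is open, $V$ is analytic on it, and every stationary point minimizes $V$ over $\Theta$.

(b) If also A3 holds and $\theta_0\in\Theta$, then $\theta_0$ is the only stationary point. Each set $\{\theta\in\Theta:V\le c\}$ is compact, and on it $V-\operatorname{Tr}\Sigma\le c'|\nabla V|^2$ for some constant $c'$.

*Proof.* (a) By (5), the square filters in $\mathfrak A$ form a Banach algebra under an equivalent norm. Its invertible elements form an open set on which inversion is analytic. Moreover, $(\mathcal B-\hat{\mathcal B})q^{-1}\in\mathfrak A$, and $X\mapsto Xqu$ is bounded from $\mathfrak A$ to $L^2$ by A1. This proves openness and analyticity.

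The function $V_1$ is a quadratic form in $\mathcal B-\hat{\mathcal B}$, and $V_2$ does not depend on $\hat{\mathcal B}$. At a stationary point, therefore, $V_1=0$. Since $V_1\ge0$, its full gradient vanishes there, and so does that of $V_2$.

By (6), the derivative of $V_2$ in the direction $\delta\hat{\mathcal C}=D_L$ is $-2\langle\Gamma D_R,\Gamma D_L\rangle$. Taking $L=R$ gives $\Gamma D_R=0$, so (6) vanishes for every $X$. Any other stable inverse has the form $\Gamma'=(I+X)\Gamma$, where $X=\Gamma'\hat{\mathcal C}-I\in\mathfrak A$ is strictly causal. Hence

$$V_2(\theta')=V_2(\theta)+\|(\Gamma'-\Gamma)\mathcal C\Sigma^{1/2}\|^2\ge V(\theta). \tag{8}$$

(b) By (4), $V-\operatorname{Tr}\Sigma=(\theta-\theta_0)^\top S(\theta-\theta_0)$, where $S$ depends analytically on the noise parameters alone. A signal or filter annihilated by $\Gamma$ is zero, as is seen by applying $\hat{\mathcal C}$. Thus A3 gives $S\succ0$, and uniqueness follows from (a).

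On a sublevel set, $\|G\|$ is bounded. Solving $\hat{\mathcal C}G=\mathcal C$ lag by lag, with Lemma 2 and A3, bounds the noise parameters. At any limit point of these parameters, $\|G\|<\infty$ by Fatou's lemma. Then $\|\Gamma\|=\|G\mathcal C^{-1}\|<\infty$ by (5), so $\|\Gamma_k\|\to0$.

By (3), $a_k=\kappa\|F(k)\cdots F(1)\|$ then tends to zero. Lemma 2 gives $a_{j+k}\le a_ja_k$, so the decay is exponential and $\Gamma=I-\Gamma D_K\in\mathfrak A$. The noise parameters thus stay in a compact set of stable models. On this set $S$ is uniformly positive definite, which bounds the process parameters and proves compactness.

Finally, $(V-\operatorname{Tr}\Sigma)/|\nabla V|^2$ is bounded near $\theta_0$, where the Hessian is $2S\succ0$. It is bounded on the rest of the sublevel set by compactness. ∎

By the standard descent estimate, (b) implies that gradient descent converges linearly to $\theta_0$ from every starting point in $\Theta$, if the step is small enough for that point.

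### D. Necessity

For the converse we use two further assumptions.

**A4** The signal $p$ is mixing in the sense of ergodic theory and has finite moments of all orders. For some $M$ and all $k$, $\mathbb E\prod_{t=1}^k|\psi(t)|^4\le M^k$.

**A5** No nonzero polynomial of degrees at most $1,2,1$ in $p(0),p(1),p(2)$, respectively, vanishes almost surely.

Every bounded mixing signal satisfies A4. Assumption A5 holds whenever three consecutive samples have a joint density.

**Theorem 5 (Necessity).** Let the stationary signal $p$ satisfy A4 and violate A2. Then there are an output dimension $n_y$, a covariance $\Sigma\succ0$ and a noise filter $\mathcal C$, with $n_c=\hat n_c=1$ and $\mathcal C^{-1}\in\mathfrak A$, for which $V$ has a false stationary point. This holds for every $\mathcal B$ and all $u,e$ satisfying A1. The loss is analytic near this point. If A5 holds, the point can be taken to be a local minimum.

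*Proof.* See the Appendix. ∎

Call $p$ *white to order four* if $\mathbb E\prod_tf_t=\prod_t\mathbb Ef_t$ for all finite products with $f_t\in\mathcal P_t^4$. Call $p$ a *switching signal* if it takes values in a finite, affinely independent set.

**Lemma 6.** (a) Whiteness to order four implies A2. Under A5 the two are equivalent.

(b) A switching signal satisfies A2 if and only if it is a Markov chain of order at most two.

*Proof.* (a) Let $\Pi_0$ be the projection onto $\mathcal P_0^1$. Below, $\alpha\in\mathcal P_1^1$ and $g\in\mathcal P_0^3\mathcal P_{-1}^4\cdots$, so the products $\alpha g$ span $\mathcal H^-$. If the moments factor, then $\alpha(g-\Pi_0g)$ is orthogonal to $\mathcal H^+$. Since $\alpha\Pi_0g\in\mathcal N_1\subset\mathcal H^+$, A2 follows.

Conversely, assume A2 and A5. For $\chi\in\mathcal P_0^1\mathcal P_1^2$,

$$\mathbb E[\chi\,\Pi(\alpha g)]=\mathbb E[\chi\alpha g]=\mathbb E[\chi\alpha\,\Pi g].$$

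Thus $\Pi(\alpha g)=\alpha\Pi g$. Comparing degrees in $p(1)$, which A5 permits, shows that $\Pi g$ does not involve $p(1)$. Hence $\Pi g=\Pi_0g$. For $\beta\in\mathcal P_0^1$ and $f\in\mathcal P_1^4\mathcal P_2^4\cdots$, A2 now gives

$$\mathbb E[g\beta f]=\mathbb E[(\Pi_0g)\beta f]=\mathbb E[g\,\Pi_0(\beta f)]. \tag{9}$$

For $\chi\in\mathcal P_0^2$, two uses of (9) give $\mathbb E[\chi\,\Pi_0(\beta f)]=\mathbb E[\chi\beta f]=\mathbb E[\chi\beta\,\Pi_0f]$. Hence $\Pi_0(\beta f)=\beta\Pi_0f$, and comparing degrees gives $\Pi_0f=\mathbb Ef$. So (9) reads $\mathbb E[g\beta f]=\mathbb E[g\beta]\,\mathbb Ef$. The products $g\beta$ span $\mathcal P_0^4\mathcal P_{-1}^4\cdots$, and stationarity gives full factorization.

(b) Here $\mathcal P_t^1$ contains every function of $p(t)$, and $\Pi$ is conditional expectation given $(p(0),p(1))$. Thus A2 says that past and future are conditionally independent given two consecutive samples. ∎

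In particular, the conclusion of [1, Thm. 5] holds in the present setting for every i.i.d. scheduling signal with finite fourth moments. Its components need not be centred or independent.

**Corollary 7.** Say that $p$ *excludes false points* if no system (2) with $\theta_0\in\Theta$, of any dimensions and orders, has a false stationary point under A1.

1. Under A4, $p$ excludes false points if and only if A2 holds.
2. Under A4 and A5, it does so if and only if it is white to order four. Otherwise some system has a false local minimum.
3. A mixing switching signal does so if and only if it is Markov of order at most two.
4. A Gaussian signal with bounded spectral density, and with a nonsingular covariance of three consecutive samples, does so if and only if it is i.i.d.

*Proof.* Items 1–3 combine Theorems 4 and 5 with Lemma 6. In item 4, A5 holds, and $p$ is mixing because its covariances tend to zero. Also,

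$$\prod_{t=1}^k|\psi(t)|^4\le\Big(k^{-1}\sum_{t=1}^k|\psi(t)|^2\Big)^{2k}.$$

The sum is bounded by a constant times $k+\chi^2_{kn_p}$, whose $L^{2k}$ norm is $O(k)$. Hence A4 holds and item 2 applies. ∎

## IV. Arbitrary Scheduling

Uniqueness can be restored without changing the model structure. We fit the conditional noise covariances by linear regression, then evaluate the prediction error under an artificial i.i.d. scheduling signal. Covariance fitting is a classical first step for time-invariant moving averages; see, e.g., [11]. Assumption A1 is not imposed on the data in this section.

The covariances of $v=\mathcal Ce$ are

$$\Phi(t,t-k)=\Phi^\top(t-k,t)=\sum_j\mathcal C_{j+k}(t)\Sigma\,\mathcal C_j^\top(t-k),\qquad 0\le k\le\hat n_c,$$

and vanish at larger lags. Let $\mathcal S$ be the linear span of these polynomial kernels, over all $\mathcal C$ of order $\hat n_c$ and all $\Sigma\succ0$. Their entries are linear in the vector $\chi(t)$ of distinct monomials of degree at most two in each of $p(t),\dots,p(t-\hat n_c)$.

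Choose a bounded i.i.d. reference signal $\tilde p$ with nonsingular covariance. In the rest of this section, $\mathfrak A$ and all filter norms refer to $\tilde p$. For $\Phi\in\mathcal S$, evaluate all coefficients along $\tilde p$ and put

$$Q_\Phi(X,Y)=\mathbb E\operatorname{Tr}\sum_{i,j\ge0}X_i(0)\Phi(-i,-j)Y_j^\top(0).$$

Given $N$ samples, the scheme is:

1. Estimate $\mathcal B$ by least squares, with residual $\hat v$.
2. Fit $\Phi_N\in\mathcal S$ to the products $\hat v(t)\hat v^\top(t-k)$, $0\le k\le\hat n_c$, by least squares.
3. Minimize $\tilde V_N=Q_{\Phi_N}(\Gamma,\Gamma)$ over the noise parameters with $\Gamma\in\mathfrak A$.

**Theorem 8.** Let $p$ and $u$ be bounded deterministic sequences. Suppose that the smallest eigenvalues of $N^{-1}\sum_{t\le N}\varphi\varphi^\top$ and $N^{-1}\sum_{t\le N}\chi\chi^\top$ have positive lower limits. Let $e$ be i.i.d., with zero mean, covariance $\Sigma\succ0$ and finite fourth moments. Suppose that $\mathcal C^{-1}\in\mathfrak A$ under $\tilde p$. Then, almost surely, $\tilde V_N$ has exactly one stationary point for all large $N$. This point is its global minimum, and the resulting estimate converges to $\theta_0$.

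*Proof.* Let $\Phi^\circ$ be the true kernel. The sequences $v(t)\varphi^\top(t)$ and

$$\big(v(t)v^\top(t-k)-\Phi^\circ(t,t-k)\big)\otimes\chi(t)$$

are centred and $\hat n_c$-dependent, with bounded variances. Their averages tend to zero almost surely, by Kolmogorov's strong law on each residue class modulo $\hat n_c+1$. The first limit makes step 1 consistent, so $\sup_t|\hat v(t)-v(t)|\to0$. The second then gives $\Phi_N\to\Phi^\circ$.

Since $\tilde p$ is bounded and the kernels are banded, $|Q_\Phi(X,X)|\le c|\Phi|\|X\|^2$, where $|\Phi|$ is a norm on $\mathcal S$. By (5), $Q_{\Phi^\circ}(X,X)=\|X\mathcal C\Sigma^{1/2}\|^2\ge c'\|X\|^2$ with $c'>0$. Thus $Q_{\Phi_N}$ is eventually positive definite.

Lemma 3 applies to $\tilde p$ and does not require the data filter to be stably invertible. By linearity, for each $\Phi\in\mathcal S$ and each stable $\Gamma$ there is a gain $R$ with $Q_\Phi(\Gamma,X\Gamma)=\langle\Gamma D_R,X\rangle$ for all strictly causal $X\in\mathfrak A$. As in (8), a stationary point therefore satisfies

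$$Q_{\Phi_N}(\Gamma',\Gamma')=Q_{\Phi_N}(\Gamma,\Gamma)+Q_{\Phi_N}(\Gamma'-\Gamma,\Gamma'-\Gamma)$$

for all stable $\Gamma'$. Distinct parameters give distinct filters under $\tilde p$, so this point is the unique global minimum.

Finally, $\tilde V_N$ converges uniformly near the true parameters to a function with a strict minimum there. Every small ball about them therefore eventually contains a stationary point. ∎

The stability hypothesis holds if $\tilde p$ stays close enough to one operating point at which $\mathcal C$ is minimum phase, since $F(t)$ is then close to a fixed Schur matrix. The price of the scheme is the multi-quadratic regression in step 2. Statistical efficiency is not claimed.

## V. Example

Let $r$ be the periodic sequence $0,1,1,1,\dots$ with uniformly random phase. Put $p(t)=s(t)r(t)$, where the $s(t)$ are independent fair signs, independent of $r$. This signal is stationary, bounded, centred and uncorrelated. Consider the scalar system

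$$y(t)=u(t)+e(t)+40\,p(t)p(t-1)e(t-1),$$

where $u$ and $e$ are standard Gaussian i.i.d. sequences, independent of each other and of $p$. Take $\hat n_c=1$. Then A1 and A3 hold. The inverse noise filter is finite, because any four consecutive samples of $p$ include a zero.

Write $\hat{\mathcal C}_1(t)=\vartheta^\top(\psi(t)\otimes\psi(t-1))$. On the ball $|\vartheta|\le1/4$ we have $|\hat{\mathcal C}_1|\le1/2$, so the predictor is uniformly stable. At $\vartheta=0$, (4) gives $V_2-1=800$.

Two consecutive values of $r$ equal one with probability $1/2$, and three do so with probability $1/4$. Given the latter event, $\hat{\mathcal C}_1(2)$ has mean square $|\vartheta|^2$. Keeping the first two lags in (4), we get on the sphere $|\vartheta|=1/4$

$$V_2-1\ge\mathbb E\big[(1+\hat{\mathcal C}_1(2)^2)(\mathcal C_1(1)-\hat{\mathcal C}_1(1))^2\big]\ge39.5^2\Big(\frac12+\frac1{64}\Big)>804.$$

With $\hat{\mathcal B}=\mathcal B$, the loss therefore has a local minimum inside the ball. It is false, because the true $\vartheta$ has norm $40$.

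## VI. Conclusions

For stationary mixing scheduling signals with the moment bounds of A4, the open-loop LPV-MAX loss is free of false stationary points for all stably invertible systems exactly when A2 holds. This admits all second-order Markov switching signals and excludes all coloured Gaussian signals covered by Corollary 7. Under the excitation and stability conditions of Theorem 8, a modified criterion restores uniqueness with no stochastic model for the scheduling.

The systems in Theorem 5 have an output dimension that depends on $p$. The exact condition for a fixed output dimension is not determined here.

## Appendix: Proof of Theorem 5

We first turn a violation of A2 into a polynomial with a suitable stationary point or local minimum. We then obtain this polynomial from a limit of prediction error losses.

### Step 1: A one-step violation

Call $h\in\mathcal H^-$ *centred* if $\Pi h=0$. Assumption A2 says that centred elements are orthogonal to $\mathcal N_1\mathcal N_{2:k}^2$ for every $k$.

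The case $k=2$ implies all the others. Indeed, for centred $h$ and $n_i\in\mathcal N_i$, it makes $n_1n_2h$ centred for the spaces shifted by one step. By stationarity and case $k$, this element is orthogonal to $\mathcal N_2\mathcal N_{3:k+1}^2$, which is case $k+1$.

Since A2 fails, multilinearity provides $n_1\in\mathcal N_1$, $n_2,b\in\mathcal N_2$ and $g_\tau,g'_\tau\in\mathcal N_\tau$ such that

$$h=g'_1\prod_{\tau=-r}^0g_\tau g'_\tau,\qquad \mathbb E[b\,n_2n_1(h-\Pi h)]\ne0. \tag{10}$$

We may rescale $h$ by rescaling $g'_1$.

### Step 2: A reduced problem

For a row $U\in\mathcal N_2^{1\times l}$ and $\nu\in\mathcal N_2$, define a function of $a\in\mathcal N_1$, $c\in\mathcal N_1^l$ and $b\in\mathcal N_2$ by

$$J_m=\|a\|^2+\|c+h_m\mathbf 1_1\|^2+\|U(c+h_m\mathbf 1_1)+ba\|^2+2\langle\nu,b\rangle. \tag{11}$$

Here $\mathbf 1_j$ denotes a unit vector, $h_m=h\,\nu(2-m)^2$, and $\nu(t)$ is the shift of $\nu$ to time $t$. Define $J_\infty$ in the same way with $h_\infty=\|\nu\|^2h$. Up to terms independent of $(a,c,b)$, mixing gives $J_m\to J_\infty$ coefficientwise, as polynomials in $(a,c,b,\nu)$.

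**Claim 1.** There are $U$ and $b$ such that the equation $\nabla_{a,c,b}J_\infty=0$, in the unknowns $(a,c,\nu)$, has a solution with $a\ne0$ and nonsingular Jacobian.

Take $b$ from (10), $l=1$ and $U=\lambda n_2$. The function $J_\infty$ is a strictly convex quadratic in $(a,c)$. Its minimizer is $\|\nu\|^2(a^*,c^*)$, with $(a^*,c^*)$ independent of $\nu$.

As $\lambda\downarrow0$, we have $c^*\to-\Pi h$. If $a^*=0$, the normal equation in $a$ gives $\mathbb E[b\,n_2n_1(h+c^*)]=0$. By (10), we can therefore fix a small $\lambda>0$ with $a^*\ne0$.

Let $\zeta$ be the projection of $(U(c^*+h)+ba^*)a^*$ onto $\mathcal N_2$. The normal equation in $a$ gives $\langle\zeta,b\rangle=-\|a^*\|^2$, so $\zeta\ne0$. After eliminating $(a,c)$, stationarity in $b$ reads

$$\nu+\|\nu\|^4\zeta=0.$$

It is solved by $\nu=-\|\zeta\|^{-4/3}\zeta$. The Jacobian there has eigenvalue $-3$ along $\zeta$ and $1$ on its orthogonal complement. This proves Claim 1.

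**Claim 2.** Under A5, after rescaling $h$, there are $U$, $\nu$ and a compact set $\Omega$ of triples $(a,c,b)$ such that $a\ne0$ on $\Omega$ and $\min_\Omega J_\infty<\min_{\partial\Omega}J_\infty$.

For $n\in\mathcal N_2$, let $Pn$ be the projection of $nh$ onto $\mathcal N_2\mathcal N_1$. By A5, elements of this space can be treated as formal polynomials. We first find $n$ and a hyperplane $\mathcal U\subset\mathcal N_2$ with

$$n\in\mathcal U,\qquad Pn\notin\mathcal U\mathcal N_1. \tag{12}$$

Suppose there are none. Fix values of $p(0),p(1)$, and let a bar denote the resulting affine function of $p(2)$. If a nonzero linear functional $\ell$ annihilates $\bar n$, then $\mathcal U=\{n':\ell(\bar n')=0\}$ is a hyperplane containing $n$. Hence $\ell(\overline{Pn})=0$. It follows that $\overline{Pn}\in\mathbb R\bar n$ for every $n$.

So $P$ induces a linear map on affine functions that preserves every line, and this map is scalar. Thus $Pn=\xi n$, where the polynomial $\xi=P1$ does not involve $p(2)$. Taking for $n$ a coordinate of $p(1)$ shows that $\xi\in\mathcal N_1$. Then $h-\xi$ is orthogonal to $\mathcal N_2^2\mathcal N_1$, so $\xi=\Pi h$, contradicting (10). This proves (12).

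Let $U_0$ be a basis of $\mathcal U$ starting with $n$, and let $\nu_0$ be a unit normal to $\mathcal U$. Put $U=U_0/\lambda$ and $\nu=\lambda^2\nu_0$, and use $\lambda^{-3}h$ in place of $h$ in (11). Then

$$J_\infty=\|a\|^2+\|c+\lambda h\mathbf 1_1\|^2+\|\lambda^{-1}U_0c+nh+ba\|^2+2\lambda^2\langle\nu_0,b\rangle.$$

By (12), we can choose $d'$ with

$$d_0:=\operatorname{dist}(nh,\mathcal N_2\mathcal N_1)<d'<d:=\operatorname{dist}(nh,\mathcal U\mathcal N_1).$$

Write $Pn=-U_0c_0-\nu_0a_0$. At $(\lambda a_0,\lambda c_0,\nu_0/\lambda)$ we have $J_\infty=d_0^2+O(\lambda)$. Fix $\lambda>0$ so that this value is below $d'^2$, and put

$$\Omega=\{J_\infty\le d'^2,\ \langle\nu_0,b\rangle\ge0\}.$$

On $\Omega$, all four terms of $J_\infty$ are nonnegative. Hence $a$, $c$, $ba$ and $\langle\nu_0,b\rangle$ are bounded. Splitting $b$ along $\mathcal U$ and $\nu_0$ gives

$$d\le d'+\langle\nu_0,b\rangle\|\nu_0a\|.$$

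So $\langle\nu_0,b\rangle$ and $\|a\|$ are bounded away from zero. By A5 and compactness of unit spheres, $\|ba\|\ge\delta\|b\|\|a\|$ for some $\delta>0$. Thus $b$ is bounded and $\Omega$ is compact. On its boundary $J_\infty=d'^2$, which proves Claim 2.

Both conclusions persist for $J_m$ when $m$ is large, the first by the implicit function theorem. Fix such an $m>r+3$, and put $g_\tau=g'_\tau=1$ for $\tau<-r$.

### Step 3: The system

In filter expressions, identify an element of $\mathcal N_\tau$ with the lag-one filter that has this coefficient at time $\tau$. The output channels, each with an assigned *phase*, are:

- $o_\tau$ and $o'_\tau$, of phase $\tau$, for $3-m\le\tau\le0$;
- $x_1,\dots,x_l$ and $s$, of phase $1$;
- $w$, of phase $2$.

Write $o=o_0$. Let $\Lambda_\eta$ be the lag-one filter with the following entries and no others. A link $j\to i$ is entry $(i,j)$.

| Link | Coefficient |
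|---|---|
| $w\to o_{3-m}$ and $w\to o'_{3-m}$ | $\eta$ |
| $o_{\tau-1}\to o_\tau$ | $g_\tau$ |
| $o'_{\tau-1}\to o'_\tau$ | $g'_\tau$ |
| $o'_0\to x_1$ | $g'_1$ |
| $x_i\to w$ | $U_i$ |

For small $\eta>0$, take

$$\mathcal C=I-\Lambda_\eta+\eta^{-4}\mathbf 1_w\nu\mathbf 1_s^\top,\qquad\Sigma=\operatorname{diag}(\sigma_j^2),$$

with $\sigma_s=\eta^2$, $\sigma_o=\eta^{-2}$ and $\sigma_j=\eta^{-4}$ otherwise. Every first-order noise model can be written as $\hat{\mathcal C}=I-\hat\Lambda$ with

$$\hat\Lambda=\Lambda_\eta+\beta\mathbf 1_s^\top+\sum_{j\ne s}\sigma_j^{-1}\Xi_j\mathbf 1_j^\top,$$

where $\beta$ and the $\Xi_j$ are free columns of lag-one filters. The noise parameters map affinely onto $(\Xi,\beta)$, so stationary points and local minima pull back. Put

$$a=(\Xi_o)_s,\qquad c_i=(\Xi_o)_{x_i},\qquad b=\beta_w,$$

and let $\Xi',\beta'$ collect all remaining entries.

Define

$$\gamma=\eta^{-2}(I-\Lambda_\eta)^{-1}\mathbf 1_w\nu=\eta^{-2}\mathbf 1_w\nu+\eta^{-1}\gamma',\qquad 
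\gamma'=(I-\Lambda_\eta)^{-1}(\mathbf 1_{o_{3-m}}+\mathbf 1_{o'_{3-m}})q^{-1}\nu.$$

Row $s$ of $\Lambda_\eta$ is zero. Hence $\gamma_s=0$ and $\mathcal C^{-1}=(I-\Lambda_\eta)^{-1}-\eta^{-2}\gamma\mathbf 1_s^\top$.

For $j\ne s$, column $j$ of $\Gamma(\mathcal C-\hat{\mathcal C})\Sigma^{1/2}$ is $\Gamma\Xi_j$. Column $s$ is $\Gamma(\eta^2\beta+\eta^{-2}\mathbf 1_w\nu)$. By the resolvent identity, it equals $\gamma+\eta\omega$, where

$$\omega=\Gamma\Big(\Xi_o\gamma'_o+\eta\beta+\eta\,\Xi_w\nu+\eta^2\sum_{j\ne s,o}\Xi_j\gamma'_j\Big).$$

The lag-one part of $\omega$ is $\eta\beta$. Therefore (4) gives $V_2=\operatorname{Tr}\Sigma+\|\gamma\|^2+\mathcal V_\eta$, with

$$\mathcal V_\eta=\sum_{j\ne s}\|\Gamma\Xi_j\|^2+2\langle\nu,b\rangle+2\langle\gamma',\omega\rangle+\eta^2\|\omega\|^2. \tag{13}$$

The term $\|\gamma\|^2$ does not depend on the model.

We now justify these series. At $\eta=0$ and $\beta'=0$, both $\Lambda_\eta$ and $\hat\Lambda$ are strictly triangular in the order of the phases. Given $\delta>0$, a constant diagonal similarity therefore bounds their coefficients by $\delta|\psi(t)||\psi(t-1)|$ on a complex neighbourhood of any such point.

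On that neighbourhood, the lag-$k$ coefficients of both resolvents, and of the filters in (13), are bounded by a constant times

$$(k+1)\delta^k\prod_{j=0}^k|\psi(t-j)|^2.$$

If $\delta^2M<1$, A4 gives uniform geometric convergence. Thus $\mathcal V_\eta$ is jointly analytic in $(\eta,\Xi,\beta,\nu)$ there, including at $\eta=0$. For $\eta>0$ in this neighbourhood, both $\Gamma$ and $\mathcal C^{-1}$ belong to $\mathfrak A$. The same bound makes $V_1$ analytic. Since $V_1\ge0$ vanishes at $\hat{\mathcal B}=\mathcal B$, it suffices to treat $\mathcal V_\eta$.

### Step 4: The limit

Put $\eta=0$, so that $\omega=\Gamma\Xi_o\gamma'_o$. In a channel of phase $\tau$, the filter $\gamma'$ has only the lag $\tau+m-1$. Its coefficients in the channels $o$, $x_1$ and $w$, at times $0$, $1$ and $2$, are $\nu(2-m)$ multiplied by

$$\prod_{\tau\le0}g_\tau,\qquad \prod_{\tau\le1}g'_\tau,\qquad U_1\prod_{\tau\le1}g'_\tau,$$

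respectively. It vanishes in $s,x_2,\dots,x_l$. All lags of $\omega$ are at least $m$, so only $x_1$ and $w$ contribute to the cross term:

$$\langle\gamma',\omega\rangle=\mathbb E[h_mc_1]+\mathbb E[U_1h_m(Uc+ba)].$$

Also, $\|\Gamma\Xi_j\|^2=\sum_{k\ge0}\|\hat\Lambda^k\Xi_j\|^2$ and $(\hat\Lambda\Xi_o)_w=Uc+ba$. Comparing with (11), up to a function of $\nu$ alone,

$$\mathcal V_0=J_m(a,c,b)+\rho,\qquad \rho=\sum_{j\ne s}\|\Gamma\Xi_j\|^2-\|a\|^2-\|c\|^2-\|Uc+ba\|^2. \tag{14}$$

The remainder has three properties:

- $\rho\ge\|\Xi'\|^2$;
- $\rho\ge\|\beta'a\|^2$ when $\Xi'=0$;
- $\rho=0$ when $\Xi'=0$ and $\beta'=0$, because no link leaves $w$ at $\eta=0$.

### Step 5: A false stationary point

Call entry $(i,j)$ *aligned* if the phase of $i$ is one more than that of $j$, modulo $m$. All nonzero entries of $\mathcal C-I$ are aligned. Suppose the same holds for $\hat\Lambda$. Then entry $(i,j)$ of $G=\Gamma\mathcal C$ contains only lags congruent to the phase difference of $i$ and $j$. The derivative of $G$ along a nonaligned entry contains only other lags. Since $\Sigma$ is diagonal, all derivatives of $V_2$ along nonaligned entries vanish.

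It remains to solve the stationarity equations for the aligned entries. In column $s$ the only such entry is $b$, and in column $o$ they are $a$ and $c$. On the aligned subspace, $\rho=\sum_{j\ne s,o}\|\Gamma\Xi_j\|^2$, which is a positive definite quadratic form in $\Xi'$.

Fix $b$ as in Claim 1, and take $\nu$ and the aligned entries of $\Xi$ as unknowns. By (14), at $\eta=0$ the equations have a solution with $\Xi'=0$ and $a\ne0$. Their Jacobian there is block diagonal. One block is that of Claim 1 for $J_m$, and the other is the Hessian of $\rho$ in $\Xi'$. Both are nonsingular.

The implicit function theorem gives a solution with $a\ne0$ for small $\eta>0$. Its $\nu$ defines the true system, and its $(\Xi,\beta)$ is a stationary point for that system. By (4), $V-\operatorname{Tr}\Sigma\ge\|a\|^2>0$, so the point is false.

### Step 6: A false local minimum

Assume A5, and use the data of Claim 2. Let $\mathbb B$ be a small closed ball about zero in $(\Xi',\beta')$. Since $a\ne0$ on $\Omega$, A5 and the properties of $\rho$ give $\rho>0$ on $\Omega\times\partial\mathbb B$.

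By (14), the minimum of $\mathcal V_0$ on $\Omega\times\mathbb B$ is therefore strictly below its minimum on the boundary. Uniform convergence preserves this inequality for small $\eta>0$. Hence $\mathcal V_\eta$ has a local minimum in the interior. Again $a\ne0$, so it is false. ∎
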